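# The Exact Cost of Partial Participation under the Pseudo-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Chen and Ji (2024) explain the benefit of local updates in federated learning through a pseudo-Lipschitz constant $L_h$, which can be far below the global Lipschitz constant $L_g$. When only $M$ of the $N$ workers are sampled per round, the leading term of their bound contains $L_g$ and not $L_h$. They infer that a small $L_h$ offers no protection against sampling error.

We determine how far this bound can be improved. Under their assumptions, we prove a lower bound on the number of rounds for all randomized algorithms with any number of local steps, and we match it up to a universal constant for every $N\ge2$ and every $M$. The answer does not contain $L_g$, even when $M=1$. For a large population with gradient divergence $\zeta$ and initial gap $\mathcal F$, reaching gradient norm $\varepsilon$ takes
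$$\Theta\left(1+\frac{L_h\mathcal F}{\varepsilon^2}+\frac{L_h\mathcal F\zeta}{M\varepsilon^3}+\frac{\zeta^2}{M\varepsilon^2}\right)$$
rounds. Earlier upper bounds of this shape depend on the Hessian dissimilarity of an individual worker, which can be of order $\sqrt N L_h$ for all workers at once. We remove this dependence with a new local update that rotates a pair of vectors instead of descending the local objective.

## 1. Introduction

In federated learning, $N$ workers and a server solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N F_i(x),$$
where the possibly non-convex function $F_i$ is accessible only to worker $i$. Communication is expensive, so each worker computes for many steps between rounds, and usually only a random cohort of $M$ workers takes part.

Wang et al. (2024) analyze FedAvg under a new assumption: the average of the local gradients, taken at different local models, is close to the global gradient at the averaged model. The constant in this assumption is $L_h$. With exact gradients, their Corollary 4.6 gives gradient norm $\varepsilon$ after
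$$O\left(\frac{L_g\mathcal F\zeta^2}{M\varepsilon^4}+\frac{L_g\mathcal F+L_h^2\zeta^2}{\varepsilon^2}\right)\tag{1}$$
rounds.

**The assumption appears to need the whole population.** The first term of (1) remains when $L_h=0$. Wang et al. attribute this to the fact that $L_h$ describes an average over all workers, while the server sees only a sample. The concern has a real basis. With $L_h$ fixed and $N$ growing, every worker can have arbitrarily strong negative curvature in its own direction (Proposition 5.2). Local descent amplifies errors in those directions.

**A sampled worker can use its curvature without being driven by it.** The integral of a gradient around a parallelogram is zero. We use this identity to build a local update in which the local objective contributes, on average, only a rotation. This controls the size of the local iterates. The pseudo-Lipschitz condition then shows that their mean is a good step for $f$.

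**Contributions.**

1. We prove a round lower bound under the assumptions of Wang et al. It allows arbitrary randomization, memory, messages and numbers of local steps.
2. We attain it, without logarithmic losses, by an algorithm that uses only stochastic gradients. The constant $L_g$ affects its local computation but not its communication.
3. We show that guarantees based on individual Hessian similarity or local weak convexity do not give this result.

## 2. Related Work

Write $\delta_i$ for the Lipschitz constant of $\nabla F_i-\nabla f$, and $\delta_A$ for its mean-square version over workers. Jiang et al. (2024) obtain communication bounds in terms of $\delta_A$ for convex problems and $\max_i\delta_i$ for non-convex problems. Tovmasyan et al. (2026) make the same distinction for SCAFFOLD. Luo et al. (2025) use $\delta_A$ in the non-convex case, but their bound also contains local smoothness and weak convexity constants.

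For partial participation, MimeMVR (Karimireddy et al., 2021) and CE-LGD (Patel et al., 2022) combine local steps with variance reduction. The bound for CE-LGD has the shape displayed in the abstract, with $\max_i\delta_i$ in place of $L_h$. For a finite population, Jiang et al. (2025) obtain
$$O\left(\frac NM+\Big(\delta_1+\frac{\sqrt N\delta_A}{M}\Big)\frac{\mathcal F}{\varepsilon^2}\right)$$
rounds, using a designated worker and an initial pass over the population. These are the closest upper bounds. Our gradient estimator follows SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), with stored corrections in the spirit of Jiang et al. (2025).

Patel et al. (2022) prove federated lower bounds for zero-respecting methods. Our lower bound adapts four known devices:

- randomly rotated chains (Carmon et al., 2020);
- the split into odd and even links (Arjevani and Shamir, 2015);
- a smooth gate at the end of the chain (Arjevani et al., 2023);
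- orthogonal sums of chains (Fang et al., 2018; Zhou and Gu, 2019).

## 3. Preliminaries

Let $N\ge2$, let each $F_i$ be continuously differentiable, and put $h_i=F_i-f$. The initial point is $x_0=0$, and $f(0)-\inf f\le\mathcal F$ with $\mathcal F>0$. We use the four assumptions of Theorem 4.5 in Wang et al. (2024).

**Assumption 3.1 (Stochastic Gradients).** A call by worker $i$ at $x$ uses a fresh sample and returns $\mathbf g_i(x)$, with mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 3.2 (Gradient Divergence).** $\|\nabla h_i(x)\|\le\zeta$ for all $i$ and $x$.

**Assumption 3.3 (Global Smoothness).** $\nabla f$ is $L_g$-Lipschitz.

**Assumption 3.4 (Pseudo-Lipschitz Condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,
$$\Big\|\frac1N\sum_i\nabla F_i(x_i)-\nabla f(\bar x)\Big\|^2\le\frac{L_h^2}{N}\sum_i\|x_i-\bar x\|^2 .$$

In each round, $M$ workers are drawn uniformly with replacement. Each draw receives the entire history, makes at most $I$ adaptive calls to its own oracle, and reports everything it has seen. Draws in the same round do not see one another's answers.

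The algorithm may be randomized. It knows the problem parameters and the identities of the drawn workers. The budget $I$ may depend on all parameters except the dimension. An algorithm *succeeds* if, on every instance in every dimension, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

## 4. Main Results

All proofs are in Appendix A. Define
$$S=\frac{L_h\mathcal F}{\varepsilon^2},\qquad \nu=\min\Big\{\sqrt N,\frac\zeta\varepsilon\Big\},\qquad \kappa=\min\Big\{N,\frac{\zeta^2}{N\varepsilon^2}\Big\},\qquad W=N\log(1+\kappa),$$
and
$$\mathcal R=1+S+\frac{\nu S+W}{M}.$$

**Theorem 4.1 (Lower Bound).** There is a universal $c>0$ with the following property. Let $0\le L_h\le L_g$ and $0<\varepsilon\le c\min\{\zeta,\sqrt{L_g\mathcal F}\}$. For every finite $I$, every successful algorithm uses at least $c\mathcal R$ rounds. This holds even if the oracle returns exact values and gradients.

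**Theorem 4.2 (Matching Upper Bound).** Let $0<\varepsilon\le\zeta$. Under Assumptions 3.1–3.4, Algorithm 2 below, run with $\varepsilon/60$ in place of $\varepsilon$, succeeds in $O(\mathcal R)$ rounds with
$$I=O\left(\frac{L_g^2}{(L_h+\varepsilon^2/\mathcal F)^2}+\frac{\zeta^2+\sigma^2}{\varepsilon^2}\right).$$

When $N\ge\zeta^2/\varepsilon^2$, we have $\nu=\zeta/\varepsilon$ and $W=\Theta(\nu^2)$. This gives the following special case.

**Corollary 4.3 (Large Populations).** Under the conditions of Theorem 4.1, if $N\ge\zeta^2/\varepsilon^2$, the optimal number of rounds is
$$\Theta\left(1+\frac{L_h\mathcal F}{\varepsilon^2}+\frac{L_h\mathcal F\zeta}{M\varepsilon^3}+\frac{\zeta^2}{M\varepsilon^2}\right).$$

**A small $L_h$ does reduce the cost of sampling.** The only sampling term that survives as $L_h\to0$ is $W/M$, the cost of estimating one global gradient. The other sampling term is smaller than the leading term of (1) by the factor $(L_g/L_h)(\zeta/\varepsilon)$. The term $L_g\mathcal F/\varepsilon^2$ disappears as well.

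**A small cohort already gives the full benefit.** Apart from the one-time cost $W/M$, increasing $M$ beyond $\nu$ gains only a constant factor.

**The algorithm.** Set
$$\lambda=250L_h+\frac{\varepsilon^2}{\mathcal F},\qquad n=\lceil3\nu\rceil,\qquad T=\Big\lceil\frac{\lambda\mathcal F}{\varepsilon^2}\Big\rceil,$$
$$K=\Big\lceil100\Big(1+\frac{L_g}\lambda\Big)^2+\frac{100(\zeta+\sigma)^2}{\varepsilon^2}\Big\rceil,\qquad \gamma=\frac1{\lambda K}.$$

**Algorithm 1 (Rotating Local Updates).** Worker $i$ receives a point $x$ and an estimate $w$ of $\nabla f(x)$, and sets $u_0=v_0=0$. For $k=0,\dots,K-1$, it draws $\theta_k$ uniformly from $[0,1]$ and computes
$$\begin{aligned}
a_k&=\mathbf g_i(x+u_k+\theta_kv_k)-\mathbf g_i(x+\theta_kv_k),\\
b_k&=\mathbf g_i(x+v_k+\theta_ku_k)-\mathbf g_i(x+\theta_ku_k),\\
u_{k+1}&=u_k-\gamma(\lambda u_k-b_k),\\
v_{k+1}&=v_k-\gamma(\lambda v_k+a_k+w).
\end{aligned}$$
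It returns $\bar u=\frac1K\sum_{k<K}u_k$ and $\bar v=\frac1K\sum_{k<K}v_k$.

A *batch of size $m$* consists of $m$ fresh draws and costs $\lceil m/M\rceil$ rounds. Let $\tilde\nabla F_i(x)$ denote the mean of $K$ fresh stochastic gradients. Call the population *small* if $N<\zeta^2/\varepsilon^2$. The server keeps corrections $c_1,\dots,c_N$, which are always zero unless the population is small. To *center* them is to subtract their mean.

**Algorithm 2 (Server).**

1. If the population is small, draw a batch of size $\lceil N\log(100\kappa)\rceil$ and set $c_i=\tilde\nabla F_i(x_0)$ for its members. Give every other worker the vector of the first member, and center.
2. For $t=0,\dots,T-1$:
   - If $n$ divides $t$, let $w_t$ be the mean of $\tilde\nabla F_i(x_t)-c_i$ over a batch of size $n^2$. If the population is small, then draw a second batch of size $n^2$, set $c_i=\tilde\nabla F_i(x_t)-w_t$ for its members, and center.
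   - If $n$ does not divide $t$, let $w_t-w_{t-1}$ be the mean of $\tilde\nabla F_i(x_t)-\tilde\nabla F_i(x_{t-1})$ over a batch of size $n$.
   - Run Algorithm 1 from $(x_t,w_t)$ on a batch of size $n$. Let $x_{t+1}-x_t$ be the mean of the returned $\bar v$.
3. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Run Algorithm 1 from $(x_\tau,w_\tau)$ on a batch of size $n^2$. Output $x_\tau$ plus the mean of the returned $\bar u$.

## 5. Discussions

### 5.1 Properties of the Local Update

**Proposition 5.1.** In Algorithm 1, conditionally on $i$ and on the first $k$ steps,
$$\mathbb E\big[\langle a_k,v_k\rangle-\langle b_k,u_k\rangle\big]=0 .$$

The local objective enters the update only through $(b_k,-a_k)$. Its conditional mean is therefore orthogonal to the state $(u_k,v_k)$, whatever the curvature of $F_i$.

**Quadratic objectives.** Suppose all workers share a Hessian $A$, there is no noise, and $w=\nabla f(x)$. The fixed point of the update is
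$$u=-A(A^2+\lambda^2)^{-1}w,\qquad v=-\lambda(A^2+\lambda^2)^{-1}w.$$
Here $u$ is the classical Levenberg–Marquardt step for the equation $\nabla f=0$, and $\nabla f(x+u)=-\lambda v$. Also $\langle w,v\rangle=-\lambda(\|u\|^2+\|v\|^2)$, whatever the signs of the eigenvalues. Thus either $v$ is a strong descent direction or $x+u$ is nearly stationary. This is why the server moves along $\bar v$ and uses $\bar u$ for its output.

### 5.2 Comparison with Hessian Similarity

**Proposition 5.2.** For $0<\ell\le L$ and $\omega>0$, define on $\mathbb R^{N+1}$
$$F_i(y)=\tfrac L2y_{N+1}^2+\sqrt N\,\ell\,\omega^2\cos(y_i/\omega).$$
Assumptions 3.2–3.4 hold with $\zeta=2\sqrt N\ell\omega$, $L_g=L$ and $L_h=\ell$. Yet every worker has $\delta_i\ge\sqrt N\ell/2$, and $\nabla^2F_i(0)$ has the eigenvalue $-\sqrt N\ell$.

We can therefore hold $\zeta$, $L_g$ and $L_h$ fixed while the non-convex guarantees of Section 2 diverge as $N$ grows. The bound of Corollary 4.3 does not change.

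**Limitations.** Our results concern the best possible algorithm, and we do not claim that FedAvg attains them. Only the number of rounds is shown to be optimal, not the local budget $I$. The constants are chosen for ease of proof, and we report no experiments.

## 6. Conclusion

Under the assumptions of Wang et al. (2024), with $L_h\le L_g$, the round complexity of non-convex federated optimization with sampled workers is $\Theta(\mathcal R)$. Although the pseudo-Lipschitz condition constrains only a population average, it removes the global Lipschitz constant from the communication cost even with one worker per round. The smallest local budget that achieves this round complexity remains open.

## Appendix A. Proofs

### A.1 Technical Novelty

The main new ingredient is Algorithm 1, together with its analysis in Lemma A.3. Sampling a gradient at a random point of a segment is a known way to estimate a function difference (Zhang et al., 2020; Cutkosky et al., 2023). We apply it to the four sides of a parallelogram, so that the differences cancel. The sources of the gradient estimator and of the chain construction are listed in Section 2.

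### A.2 Additional Lemmas

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{sd}(X)=\|X-\mathbb EX\|_{L^2}$. All gradients grow at most linearly, so all iterates have finite second moments. The letter $C$ denotes universal constants.

**Lemma A.1 (Random Points).** Let $i$ be uniform on $\{1,\dots,N\}$, and let $Y$ be square integrable and arbitrarily dependent on $i$. Then
$$\|\mathbb E\nabla f(Y)-\nabla f(\mathbb EY)\|\le4L_h\operatorname{sd}(Y),\qquad\|\mathbb E\nabla h_i(Y)\|\le8L_h\operatorname{sd}(Y).\tag{2}$$
For fixed $x$ and any jointly distributed square-integrable $P,Q$,
$$\begin{aligned}
&\big\|\mathbb E[\nabla f(x+P+Q)-\nabla f(x+Q)]-[\nabla f(x+\mathbb EP)-\nabla f(x)]\big\|\\
&\qquad\le16L_h\|(P,Q)\|_{L^2}.
\end{aligned}\tag{3}$$

**Lemma A.2 (Averaged Similarity).** For all $x,y$,
$$\frac1N\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le L_h^2\|x-y\|^2 .$$
In particular, each $\nabla h_i$ is $\sqrt NL_h$-Lipschitz.

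**Lemma A.3 (One Server Step).** Fix $x,w$ and put $\Delta=\|w-\nabla f(x)\|$. Run Algorithm 1 on a uniformly drawn worker, write $z_k=(u_k,v_k)$, and define
$$\rho^2=\frac1K\sum_{k<K}\mathbb E\|z_k\|^2+\frac12\mathbb E\|z_K\|^2 .$$
If $V$ is the mean of $\bar v$ over $n$ independent runs, then $\mathbb E\|V\|^2\le\rho^2$ and
$$\mathbb Ef(x+V)\le f(x)-\frac\lambda5\rho^2+\frac{5\Delta^2+13\varepsilon^2}{\lambda}.\tag{4}$$
If $U$ is the mean of $\bar u$ over $n^2$ independent runs, then
$$\|\nabla f(x+U)\|_{L^2}\le\Delta+2\lambda\rho+3\varepsilon.\tag{5}$$

**Lemma A.4 (Split Chain).** Let $1\le J<d_0$. There are a number $B$ depending only on $J$, a smooth map $\varrho:\mathbb R^{d_0}\to\mathbb R^{d_0}$ with $\|\varrho\|\le4B$, and functions $H_0^Z,H_1^Z,H_2^Z$ on $\mathbb R^{d_0}$, indexed by $d_0\times J$ matrices $Z$, with the following properties. Let $H^Z$ be their sum, and suppose the columns $Z_j$ are orthonormal.

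(a) All three gradients are $C$-Lipschitz, the gradients of $H_1^Z$ and $H_2^Z$ have norm at most $C$, and $H^Z(0)-\inf H^Z\le4J$.

(b) If $\langle Z_J,\varrho(y)\rangle<1$, then $\|\nabla H^Z(y)\|\ge1/2$.

(c) Let $0\le q<J$, and suppose $|\langle Z_j,\varrho(y)\rangle|<1/4$ for all $j>q$. Replacing these columns by zero changes neither $H_0^Z$ nor $H_a^Z$ near $y$, where $a\in\{1,2\}$ has the parity of $q$.

### A.3 Proof of Lemma A.1

Take independent $Y_1,\dots,Y_N$, where $Y_j$ has the law of $Y$ given $i=j$, and let $Y^{(1)}$ be their average. Then
$$\mathbb EY^{(1)}=\mathbb EY,\qquad \operatorname{sd}(Y^{(1)})\le\frac{\operatorname{sd}(Y)}{\sqrt N},\qquad \mathbb E\frac1N\sum_j\|Y_j-Y^{(1)}\|^2\le\operatorname{sd}(Y)^2 .$$
Assumption 3.4 and Jensen's inequality give
$$\|\mathbb E\nabla F_i(Y)-\mathbb E\nabla f(Y^{(1)})\|\le L_h\operatorname{sd}(Y).$$

Pair $Y^{(1)}$ with an independent uniform index and repeat, obtaining $Y^{(2)},Y^{(3)},\dots$. These converge to $\mathbb EY$ in $L^2$, and $\nabla f$ is Lipschitz. Summing the inequalities gives
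$$\|\mathbb E\nabla F_i(Y)-\nabla f(\mathbb EY)\|\le L_h\operatorname{sd}(Y)\sum_{j\ge0}N^{-j/2}\le4L_h\operatorname{sd}(Y).$$
Applied with an index independent of $Y$, this is the first inequality in (2). Subtracting the two versions gives the second.

For (3), toss an independent fair coin. Let $Y$ be $x+P+Q$ or $x$, and let $Y'$ be $x+Q$ or $x+\mathbb EP$. They have the same mean, and both standard deviations are at most $\|(P,Q)\|_{L^2}$. The left side of (3) equals $2\|\mathbb E\nabla f(Y)-\mathbb E\nabla f(Y')\|$. Apply (2) twice. ∎

### A.4 Proof of Lemma A.2

Convolving all $F_i$ with the same mollifier preserves Assumption 3.4, by translation invariance and the triangle inequality. It therefore suffices to treat smooth functions and pass to the limit.

Put $x_i=x+sp_i$ in Assumption 3.4 and let $s\to0$. This gives
$$\Big\|\frac1N\sum_i\nabla^2h_i(x)p_i\Big\|\le L_h\Big(\frac1N\sum_i\|p_i\|^2\Big)^{1/2}.$$
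Choose $p_i=\nabla^2h_i(x)q$ and take the inner product with $q$. Since Hessians are symmetric,
$$\frac1N\sum_i\|\nabla^2h_i(x)q\|^2\le L_h^2\|q\|^2 .$$
Integrate along the segment from $x$ to $y$ and use Jensen's inequality. ∎

### A.5 Proof of Propositions 5.1 and 5.2

For Proposition 5.1, average over the oracle noise and integrate over $\theta_k$:
$$\mathbb E\langle a_k,v_k\rangle=F_i(x+u_k+v_k)-F_i(x+u_k)-F_i(x+v_k)+F_i(x).$$
The right side is symmetric in $u_k$ and $v_k$, so it also equals $\mathbb E\langle b_k,u_k\rangle$.

For Proposition 5.2, consider the vector on the left of Assumption 3.4. Its last coordinate is zero, and its $i$th coordinate has absolute value at most $\ell\|x_i-\bar x\|/\sqrt N$. This gives $L_h=\ell$. Each cosine term has gradient norm at most $\sqrt N\ell\omega$, which gives $\zeta$. The Hessian of $f$ is diagonal with entries bounded by $L$. Finally, $\partial_i^2F_i(0)=-\sqrt N\ell$ and $\partial_i^2h_i(0)=-(1-1/N)\sqrt N\ell$. ∎

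### A.6 Proof of Lemma A.3

Bars denote averages over $k=0,\dots,K-1$. Summing the updates and using $\gamma K=1/\lambda$ gives
$$\bar b=\lambda(\bar u+u_K),\qquad \bar a+w=-\lambda(\bar v+v_K).\tag{6}$$
By Jensen's inequality and Cauchy–Schwarz, $\|\bar z\|_{L^2}\le\rho$ and $\|\bar z+z_K\|_{L^2}\le\sqrt3\rho$. In particular, $\mathbb E\|V\|^2\le\rho^2$.

**Step 1: the mean of $\bar v$ points against $w$.** Write $z_{k+1}=z_k-\gamma d_k$. Proposition 5.1 gives
$$\mathbb E\langle d_k,z_k\rangle=\lambda\mathbb E\|z_k\|^2+\langle w,\mathbb Ev_k\rangle .$$
Expanding $\|z_{k+1}\|^2$ and summing over $k$, we get
$$\langle w,\mathbb E\bar v\rangle=-\lambda\rho^2+\frac{D^2}{2\lambda K},\qquad D^2:=\frac1K\sum_{k<K}\mathbb E\|d_k\|^2 .$$

Split $(a_k,b_k)$ into the contributions of $f$, of $h_i$ and of the noise. Its root mean square over $k$ and the randomness is at most $A_0:=L_g\rho+3(\zeta+\sigma)$. By (6), $\|w\|\le A_0+\sqrt3\lambda\rho$. Hence
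$$D\le\lambda\rho+A_0+\|w\|\le3(\lambda+L_g)\rho+6(\zeta+\sigma).$$
The choice of $K$ now gives
$$\langle w,\mathbb E\bar v\rangle\le-0.9\lambda\rho^2+\varepsilon^2/\lambda.\tag{7}$$

**Step 2: local and global gradient differences have nearly the same mean.** Define
$$e^b=\bar b-\frac1K\sum_{k<K}\big[\nabla f(x+v_k+\theta_ku_k)-\nabla f(x+\theta_ku_k)\big],$$
and define $e^a$ from $\bar a$ in the same way, with $u$ and $v$ exchanged. Let $e$ be either one.

The vector $e$ is an average of differences of $\nabla h_i$, plus an average of martingale noise. The noise part has mean zero and second moment at most $2\sigma^2/K\le\varepsilon^2$. For uniformly random $k$, the two query points have standard deviations at most $\sqrt2\rho$ and $\rho$. So (2) gives
$$\|\mathbb Ee\|\le20L_h\rho.\tag{8}$$
Assumption 3.2, Lemma A.2 and $n\ge\max\{\nu,1\}$ give
$$\|e\|_{L^2}\le\min\{2\zeta,\sqrt NL_h\rho\}+\varepsilon\le n(L_h\rho+3\varepsilon).\tag{9}$$

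**Step 3: gradients at the averaged points.** Take $m$ independent runs. Let $U,V,U',V',E^a,E^b$ be the means of $\bar u,\bar v,u_K,v_K,e^a,e^b$ over these runs.

For each realization, apply (3) to the uniform distribution on the $mK$ local steps, first with $(P,Q)=(v_k,\theta_ku_k)$ and then with $(P,Q)=(u_k,\theta_kv_k)$. Together with (6), this yields
$$\nabla f(x+V)-\nabla f(x)=\lambda(U+U')-E^b+\xi^b,\tag{10}$$
$$\nabla f(x+U)=\nabla f(x)-w-\lambda(V+V')-E^a+\xi^a,\tag{11}$$
where $\|\xi^a\|_{L^2}$ and $\|\xi^b\|_{L^2}$ are at most $16L_h\rho$.

For $m=n^2$, independence and (8)–(9) give $\|E^a\|_{L^2}\le21L_h\rho+3\varepsilon$. Thus (11) is at most $\Delta+(\sqrt3\lambda+37L_h)\rho+3\varepsilon$ in $L^2$. Since $L_h\le\lambda/250$, this proves (5).

**Step 4: descent.** Let $m=n$. Applied to a two-point distribution, (2) shows that for $s\in[0,1]$,
$$\|\nabla f(x+sV)-(1-s)\nabla f(x)-s\nabla f(x+V)\|\le2L_h\|V\|.$$
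Integrating over $s$ gives
$$f(x+V)-f(x)\le\langle\nabla f(x),V\rangle+\tfrac12\langle\nabla f(x+V)-\nabla f(x),V\rangle+2L_h\|V\|^2.\tag{12}$$

We bound the three terms that (10) contributes. First,
$$\mathbb E\langle U+U',V\rangle\le\tfrac12\mathbb E(\|U\|^2+\|V\|^2)+\tfrac12\mathbb E(\|U'\|^2+\|V\|^2)\le\rho^2 .$$
Second, distinct runs are independent, so
$$|\mathbb E\langle E^b,V\rangle|\le\|\mathbb Ee^b\|\,\|\mathbb E\bar v\|+\frac1n\|e^b\|_{L^2}\|\bar v\|_{L^2}\le21L_h\rho^2+3\varepsilon\rho .$$
Third, $|\mathbb E\langle\xi^b,V\rangle|\le16L_h\rho^2$.

Substituting these bounds and (7) into (12) gives
$$\mathbb Ef(x+V)-f(x)\le-(0.4\lambda-20.5L_h)\rho^2+\Delta\rho+1.5\varepsilon\rho+\varepsilon^2/\lambda .$$
Finally, (4) follows from
$$20.5L_h\le0.1\lambda,\qquad \Delta\rho\le0.05\lambda\rho^2+\frac{5\Delta^2}\lambda,\qquad 1.5\varepsilon\rho\le0.05\lambda\rho^2+\frac{12\varepsilon^2}\lambda .\qquad ∎$$

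### A.7 Proof of Lemma A.4

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$\Phi(s)=\int_{-\infty}^s\big(1-\Psi(|r|/2)\big)\,dr,\qquad \beta(s)=\int_0^{-s}\Psi(r)\,dr .$$
Then $\Phi$ is nondecreasing, $0\le\Phi\le4$, and $\Phi'=1$ on $[-1,1]$. The function $\beta\ge0$ is nonincreasing, vanishes on $[-1/2,\infty)$, and has slope $-1$ on $(-\infty,-1]$.

For $s\in\mathbb R^J$, with $s_0=1$, define
$$H(s)=\sum_{j=1}^J\big[\beta(s_j)-\Psi(s_{j-1})\Phi(s_j)\big],\qquad \Theta_j(s)=1-\Psi\Big(\sum_{l\ge j}\Psi(2s_l)^2\Big),$$
$$H_a(s)=-\sum_{j\equiv a\ (\mathrm{mod}\ 2)}\Theta_j(s)\Psi(s_{j-1})\Phi(s_j)\quad(a=1,2),\qquad H_0=H-H_1-H_2 .$$

The Hessian of $H$ is tridiagonal with bounded entries. Also $\|\nabla H\|\le C\sqrt J$, $H(0)\le0$ and $H\ge-4J$.

The sum inside $\Theta_j$ has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most $1$. Hence the first two derivatives of $\Theta_j$ are bounded by $C$. The $j$th term of $H_a$ vanishes with its derivatives unless $s_{j-1}>1/2$ and $s_l<1/2$ for all $l\ge j$. At most one $j$ satisfies this at any point. So the first two derivatives of $H_1$ and $H_2$ are bounded by $C$.

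Let $\varrho(y)=\big(1-\Psi(\|y\|/(4B))\big)y$. It is the identity for $\|y\|\le2B$, and it satisfies $\|\varrho\|\le4B$, $\|D\varrho\|\le C$ and $\|D^2\varrho\|\le C/B$. The gradient of $y\mapsto H(Z^\top\varrho(y))$ is therefore at most $G=C\sqrt J$, for every $B$. Take $B=2(G+1)$ and set
$$H_a^Z(y)=H_a(Z^\top\varrho(y))\quad(a=1,2),\qquad H_0^Z(y)=H_0(Z^\top\varrho(y))+\tfrac12(\|y\|-B)_+^2 .$$
The chain rule gives (a).

For (b), the radial term has gradient $\mu y$, where $\mu\ge0$ and $\mu\|y\|=(\|y\|-B)_+$. If $\mu\|y\|\ge G+1$, then $\|\nabla H^Z(y)\|\ge1$. Otherwise $\varrho$ is the identity near $y$ and $\mu\le1/2$. Put $s=Z^\top y$, and let $j$ be the first index with $s_j<1$. Then $\Psi(s_{j-1})=1$, so
$$\langle\nabla H^Z(y),Z_j\rangle\le\beta'(s_j)-\Phi'(s_j)+\mu s_j\le-1+\tfrac12 .$$

For (c), suppose $|s_j|<1/4$ for all $j>q$. These coordinates contribute nothing to $\beta$ or to any gate, and all links with $j>q+1$ vanish. They therefore appear only in link $q+1$. Since $\Theta_{q+1}=1$, this link belongs entirely to the function $H_a$, $a\in\{1,2\}$, with $a\equiv q+1\pmod2$. ∎

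### A.8 Proof of Theorem 4.1

Consider a successful algorithm with $R$ rounds.

**Part 1: estimating one gradient.** We show that $MR>c_1W$ for a small universal $c_1>0$. In particular, $R\ge1$.

Let $\xi_1,\dots,\xi_N$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$, and let $\bar\xi$ be their average. Let $\vartheta=\pm2\varepsilon$ have an independent uniform sign. On $\mathbb R$, set
$$F_i(x)=\tfrac{L_g}2x^2+\big(\vartheta+\tfrac\zeta2(\xi_i-\bar\xi)\big)x .$$
Every such instance satisfies the assumptions, with pseudo-Lipschitz constant $0$ and gap $2\varepsilon^2/L_g\le\mathcal F$. Since $f'(x)=L_gx+\vartheta$, no point is $\varepsilon$-stationary for both signs.

Condition on the draws and the algorithm's randomness. Let $k$ be the number of workers never drawn, and suppose $k\ge1$. Define $p\in\mathbb R^N$ by
$$p_i=\frac{8\varepsilon}\zeta\ \text{ for drawn workers},\qquad p_i=-\frac{8\varepsilon}\zeta\cdot\frac{N-k}k\ \text{ for the others}.$$
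Then $\sum_ip_i=0$. The parameters $(2\varepsilon,\xi)$ and $(-2\varepsilon,\xi+p)$ give the same objectives to all drawn workers.

Let $\varphi$ be the square root of the density of $\xi$. The total variation distance between the observations under the two signs is at most
$$\|\varphi-\varphi(\cdot-p)\|_{L^2(\mathbb R^N)}\le\|\partial_p\varphi\|_{L^2(\mathbb R^N)}=\frac\pi2\|p\|\le4\pi\sqrt{\frac{N-k}{k\kappa}} .$$

Suppose $MR\le c_1W$. We claim that, for small $c_1$, with probability at least $0.99$ we have $k\ge1$ and $(N-k)/k\le10^{-4}\kappa$.

- If $MR\le N/2$, then $(N-k)/k\le2MR/N\le2c_1\kappa$.
- Otherwise $\log(1+\kappa)>1/(2c_1)$, so $\kappa$ is as large as we wish. Then $\mathbb Ek\ge N4^{-MR/N}\ge N/\sqrt\kappa\ge\sqrt\kappa$. The events that different workers are missed are negatively correlated, so $\operatorname{Var}k\le\mathbb Ek$. By Chebyshev's inequality, $N/k\le2\sqrt\kappa$ with probability at least $1-4/\sqrt\kappa$.

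On this event the total variation distance is below $0.13$. The average success probability is then at most $0.5+0.065+0.01<2/3$, a contradiction.

**Part 2: the chain instance.** Fix integers $J\ge1$ and $1\le m\le N/2$. Form $2m$ disjoint groups of $g=\lfloor N/(2m)\rfloor$ workers, labelled $(l,a)$ with $1\le l\le m$ and $a\in\{1,2\}$. Note that $N/g\le4m$.

Let $Z^1,\dots,Z^m$ be independent uniformly random $d_0\times J$ matrices with orthonormal columns. For $y=(y_1,\dots,y_m)\in(\mathbb R^{d_0})^m$, give a worker of group $(l,a)$ the objective
$$F_i(y)=\sum_{l'=1}^mH_0^{Z^{l'}}(y_{l'})+\frac NgH_a^{Z^l}(y_l).$$
Workers in no group receive only the first sum. Then $f(y)=\sum_lH^{Z^l}(y_l)$.

For a universal $C_0\ge1$, Lemma A.4(a) gives global smoothness $C_0$, gradient divergence $C_0m$ and gap $C_0mJ$.

The pseudo-Lipschitz constant is at most $C_0\sqrt m$. To see this, write the vector in Assumption 3.4 as $\frac1N\sum_i[\nabla F_i(x_i)-\nabla F_i(\bar x)]$. The common sum is $C$-smooth, so it contributes at most $C$ to the constant. In the remainder, block $l$ involves only $2g$ workers, each with weight $1/g$. Cauchy–Schwarz within each block bounds the squared norm of the remainder by
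$$\frac{2C^2}g\sum_i\|x_i-\bar x\|^2\le\frac{8C^2m}N\sum_i\|x_i-\bar x\|^2 .$$

**Part 3: each draw reveals at most one direction.** Condition on the draws and the algorithm's randomness. Keep counters $q_l$, initially zero.

Call a draw *useful for block $l$* if $q_l<J$ and the worker belongs to group $(l,a)$ with $a\equiv q_l+1\pmod2$. Such a draw is allowed the first $q_l+1$ columns of $Z^l$. Every other draw is allowed the first $q_l$. After the round, increase $q_l$ by one if some draw was useful for block $l$. The output is allowed the first $q_l$ columns, for the final counters. These counters do not depend on the matrices, and at the end
$$q_l\le R,\qquad \sum_lq_l\le MR .$$

Consider a simulated run in which each draw is answered with its non-allowed columns replaced by zero. Each query, and the output, is then a function of its own allowed columns. Given those columns, any other column $Z^l_j$ is uniform on the unit sphere of a subspace of dimension at least $d_0-J$. Hence
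$$\Pr\big(|\langle Z_j^l,\varrho(y_l)\rangle|\ge1/4\big)\le\frac{256B^2}{d_0-J}.$$
There are at most $(RMI+1)mJ$ such events. For large $d_0$, with probability at least $0.9$ none occurs. In that case Lemma A.4(c) and induction on the queries show that the true and simulated runs coincide.

If $R<J$ or $MR<mJ/2$, at least $m/2$ blocks finish with $q_l<J$. Lemma A.4(b) then gives $\|\nabla f(\hat x)\|\ge\sqrt{m/8}$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of the matrices.

**Part 4: scaling.** If $L_h=0$, Part 1 already proves the theorem. Otherwise, replace each $F_i(y)$ by $\alpha\eta F_i(y/\eta)$, where
$$\alpha=\frac{3\varepsilon}{\sqrt m},\qquad\eta=\frac{3C_0\varepsilon}{L_h},\qquad J=\Big\lfloor\frac S{9C_0^2\sqrt m}\Big\rfloor .$$
The scaled instance has pseudo-Lipschitz constant at most $L_h$, smoothness at most $L_h/\sqrt m\le L_g$, gap at most $\mathcal F$, and divergence at most $3C_0\sqrt m\,\varepsilon$. Also $\alpha\sqrt{m/8}>\varepsilon$. Consequently
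$$R\ge J\quad\text{and}\quad MR\ge\frac{mJ}2\qquad\text{whenever}\quad1\le m\le\min\Big\{\frac N2,\frac{\zeta^2}{9C_0^2\varepsilon^2}\Big\}.$$
These inequalities are trivial if $J=0$.

For $c\le1/(3C_0)$, the value $m=1$ is admissible and gives $R\ge c_2S-1$. The largest admissible $m$ lies between a constant multiple of $\nu^2$ and $\nu^2$. Since $W\ge\nu^2\log2$, it gives $MR\ge c_3\nu S-W$. Combining these with $R\ge1$ and $MR\ge c_1W$ proves the theorem. ∎

### A.9 Proof of Theorem 4.2

We first analyze Algorithm 2 with parameter $\varepsilon$. Let $\Delta_t$ and $\rho_t$ be the quantities of Lemma A.3 at $(x_t,w_t)$, and put $\Sigma=\sum_{t<T}\mathbb E\rho_t^2$. For $t$ divisible by $n$, let
$$Q_t=\mathbb E\frac1N\sum_i\|\nabla h_i(x_t)-c_i\|^2,$$
with the corrections taken before they are refreshed. Each $\tilde\nabla F_i$ has variance at most $\varepsilon^2/100$.

**Step 1: the gradient estimates.** The corrections sum to zero and all batches are fresh, so each new error is conditionally centered. By Lemmas A.2 and A.3,
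$$\mathbb E\Delta_t^2\le\frac{Q_t+\varepsilon^2}{n^2}\quad(n\mid t),\qquad \mathbb E\Delta_t^2\le\mathbb E\Delta_{t-1}^2+\frac{L_h^2\mathbb E\rho_{t-1}^2+\varepsilon^2}n\quad(n\nmid t).$$
Put $Q_t'=(Q_t-n^2\varepsilon^2)_+$. Each term persists for at most $n$ iterations, so
$$\sum_{t<T}\mathbb E\Delta_t^2\le3T\varepsilon^2+L_h^2\Sigma+\frac1n\sum_{t<T,\ n\mid t}Q_t'.\tag{13}$$

**Step 2: the corrections.** If the population is not small, then $Q_t\le\zeta^2\le n^2\varepsilon^2$, so $Q_t'=0$.

Suppose it is small. Then $n^2\ge9N\ge18$. The number $k$ of workers missed by the initial batch has $\mathbb Ek\le N/(100\kappa)$. With probability at least $0.99$,
$$k<N/\kappa=\max\{1,N^2\varepsilon^2/\zeta^2\},$$
and hence $k\le N^2\varepsilon^2/\zeta^2$. From now on, condition on initial draws with this property. Centering a family of errors cannot increase its mean square, so
$$Q_0\le4\zeta^2k/N+\varepsilon^2\le n^2\varepsilon^2 .$$

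A refresh misses a given worker with probability at most $e^{-9}$, independently of the past. A refreshed worker has mean squared error at most $\mathbb E\Delta_t^2+\varepsilon^2/100$. After the refresh and centering, the mean squared error is therefore at most $Q_t/4+\varepsilon^2$. Moving from $x_t$ to $x_{t+n}$ and using Lemma A.2 gives
$$Q_{t+n}\le\tfrac12Q_t+2\varepsilon^2+2nL_h^2\sum_{s=t}^{t+n-1}\mathbb E\rho_s^2 .$$
Since $n^2\ge4$, the same inequality holds for $Q'$ without the term $2\varepsilon^2$. As $Q_0'=0$, summing gives $\sum Q_t'\le4nL_h^2\Sigma$.

In both cases, (13) becomes
$$\sum_{t<T}\mathbb E\Delta_t^2\le3T\varepsilon^2+5L_h^2\Sigma.\tag{14}$$

**Step 3: accuracy.** Sum (4) over $t$ and use (14):
$$\Big(\frac{\lambda^2}5-25L_h^2\Big)\Sigma\le\lambda\mathcal F+28T\varepsilon^2\le29T\varepsilon^2 .$$
Thus $\lambda^2\Sigma\le150T\varepsilon^2$, and (14) gives $\mathbb E\Delta_\tau^2\le4\varepsilon^2$. By (5) and Minkowski's inequality,
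$$\|\nabla f(\hat x)\|_{L^2}\le2\varepsilon+2\sqrt{150}\,\varepsilon+3\varepsilon\le30\varepsilon .$$
By Markov's inequality, and accounting for the initial batch, $\|\nabla f(\hat x)\|\le60\varepsilon$ with probability at least $0.99\cdot\frac34>\frac23$.

**Step 4: cost.** The algorithm uses at most $2T$ batches of size $n$ and at most $2\lceil T/n\rceil+1$ batches of size $n^2$. For a small population it also uses the initial batch, which has size $O(W)$ because then $\kappa>1$. The number of rounds is
$$O\Big(T+\frac{Tn+n^2+W}M\Big).$$
Here $T=O(1+S)$, $n=O(\nu)$ and $n\le n^2=O(W)$, so this is $O(\mathcal R)$. Each draw makes at most $4K$ oracle calls. Replacing $\varepsilon$ by $\varepsilon/60$ changes $\mathcal R$ and $K$ by at most constant factors. ∎
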